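# Hamiltonian Monte Carlo on ReLU Neural Networks Can Be Made Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how large a step Hamiltonian Monte Carlo can take on the posterior of a Bayesian ReLU network. The sampler integrates the Gaussian prior exactly, computes forces with a slightly smoothed ReLU, and keeps the true ReLU in the Metropolis test. For $n$ observations drawn from the model at noise level $\sigma$, a trajectory of unit duration is accepted with high probability at a cost of $\tilde{\mathcal O}(\sqrt n/\sigma)$ gradient evaluations. This holds at every fixed depth, for all widths and input dimensions, and covers convolutions and max-pooling. For regression the rate is optimal over all choices of force, and analytic activations do no better. We also obtain width-independent bounds for arbitrary labels and for the unsmoothed gradient. The proofs rest on a dimension-free backward error analysis in total variation.

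## 1 Introduction

Hamiltonian Monte Carlo (HMC) is the reference method for inference in Bayesian neural networks (Neal, 1996, 2011). Its theory assumes a smooth potential, which ReLU networks do not have. Large studies have replaced ReLU by a smooth activation to improve acceptance rates (Izmailov et al., 2021).

Dinh, Ho and Nguyen (2024) quantified the difficulty. A leapfrog step of size $\epsilon$ that crosses a kink typically changes the energy by order $\epsilon$ instead of $\epsilon^3$. For a product of $d$ kinked densities, they derived a step size of $d^{-1/2}$ and a target acceptance rate of $0.45$, against the smooth values $d^{-1/4}$ and $0.651$. They stressed that products are only a proxy. They left open how the cost on an actual network depends on its architecture, and what happens with max-pooling.

We show that the kinks need cost no more than logarithmic factors when the model is well specified. The relevant quantity is
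$$\lambda=\sqrt n/\sigma ,$$
and the numbers of parameters and of kink crossings play no role. The data cannot distinguish ReLU from a version rounded at a scale somewhat below $1/\lambda$. They also force the step size below that scale, whatever the activation. So the kinks can be rounded at little cost. The main work is to show that the integrator then conserves energy over long times, although the potential is nonconvex, has unbounded derivatives, and has arbitrarily many variables.

**Our contributions.** For networks of fixed depth with the usual fan-in scaling of the prior:

- We prove that exact HMC with a smoothed force admits a step size of $1/(\lambda\operatorname{polylog}\lambda)$, uniformly in the widths and the inputs, even for trajectories of polynomial length in $\lambda$.
- We show that no force allows a step of larger order than $1/\lambda$ in regression.
- For arbitrary bounded labels, we prove a width-independent cost polynomial in $\lambda$. We also give a misspecified example in which a kink forces the step size down to about $\lambda^{-2}$.
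- For the unsmoothed gradient, we prove that a step size of about $\lambda^{-2}$ suffices at every width. On heavily overparameterized ReLU networks, ordinary HMC follows the smooth rules $d^{-1/4}$ and $0.651$.

As in the optimal scaling literature, efficiency means the cost of an accepted trajectory at stationarity. We do not bound mixing times.

**Related works.** Correcting an approximate force by an exact Metropolis test goes back to Duane et al. (1987). It was applied to nonsmooth targets by Chaari et al. (2016), Dinh et al. (2017) and Shukla et al. (2025). Our integrator is that of Beskos et al. (2011) and Shahbaba et al. (2014). Both ingredients of the algorithm are therefore known, and Neal (1996) already set step sizes from heuristic estimates of the likelihood curvature. What is new is the analysis.

Scaling results for HMC usually assume product structure (Beskos et al., 2013; Dobson et al., 2026), global derivative bounds (Chen and Gatmiry, 2023), or a regular limiting potential on a Hilbert space (Beskos et al., 2011). For networks, Hron et al. (2022) introduced a reparameterization that makes wide posteriors nearly Gaussian. Pezzetti et al. (2025) used it to show that the acceptance rates of Crank–Nicolson samplers tend to one with the width. Tiwary et al. (2026) proved functional inequalities for smooth activations when the width is large relative to the data. Our main theorem requires no relation between width and sample size.

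Exponentially accurate modified Hamiltonians are classical for analytic systems on compact sets (Benettin and Giorgilli, 1994; Hairer et al., 2006), and their Poisson bracket expansion is used to tune HMC (Kennedy et al., 2013). We use the same expansion. As in weak backward error analysis (Debussche and Faou, 2012), we apply it to the invariant density. We also use the standard fact that posteriors average to the prior (see Geweke, 2004).

## 2 Hamiltonian Monte Carlo with a Smoothed Force and Its Efficiency

**Bayesian neural networks.** The parameter $q\in\mathbb R^d$ has prior $\mathcal N(0,I)$. Fix $B\ge2$. The inputs $x_1,\dots,x_n$ are arbitrary vectors, of any dimension, with entries in $[-B,B]$. A *network* is a finite directed acyclic graph of scalar nodes $h(q,x)$ of four types:

- *Input:* a coordinate of $x$, or the constant $1$.
- *Weighted sum:* $h=\sum_i\alpha_i\,q_{\iota(i)}h_i$, with fixed coefficients satisfying $\sum_i\alpha_i^2\le B^2$. The indices $\iota(i)$ are distinct, and none is used by an ancestor of $h$.
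- *Fixed sum:* $h=\sum_i\alpha_ih_i$, with $\sum_i|\alpha_i|\le B$.
- *Activation:* $h=\varphi(h_1)$, where $\varphi$ is ReLU or $\tanh$.

The output $f(q,x)\in\mathbb R^\kappa$ consists of $\kappa$ nodes. The depth $M$ is the length of the longest path.

Dense and convolutional layers, with biases and with weights scaled by the inverse square root of the fan-in, are weighted sums. Fixed sums give skip connections, average pooling and leaky ReLU. Since $\max(a,b)=a+\mathrm{ReLU}(b-a)$, max-pooling over $w$ entries adds $\mathcal O(\log w)$ to the depth. The fan-in scaling matters: with unscaled weights, as in the simulations of Dinh et al. (2024), $B$ grows with the width.

Throughout, $C$ and $c$ are positive constants that **depend only on $M$, $B$ and $\kappa$**. They may change between occurrences.

Fix $0<\sigma\le1$, and put $z_i=f(q,x_i)/\sigma$ and $\lambda=\sqrt n/\sigma\ge1$. In *regression*, $y_i\sim\mathcal N(z_i,I)$, so that $\sigma y_i$ is a response with noise level $\sigma$. The loss is $\ell(y,z)=|y-z|^2/2$. In *classification*, $y_i$ is a one-hot vector drawn from $\mathrm{softmax}(z_i)$, and $\ell$ is the cross-entropy. In both cases $\ell\ge0$, and $e^{-\ell(\cdot,z)}$ is a probability density with respect to a fixed measure $\nu$. We use two further facts.

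- **(L1)** If $y$ is drawn from the model at $z$, then $\nabla_z\ell(y,z)$ has mean zero and is either standard normal or bounded by $2$.
- **(L2)** We have $0\preceq\nabla_z^2\ell\preceq I$, and $|\nabla_z^r\ell|\le(Cr)^r$ for $r\ge2$.

For cross-entropy the last bound is Cauchy's estimate, since softmax is bounded and analytic where all $|\operatorname{Im}z_j|\le\pi/4$.

Set
$$V(q)=\sum_{i=1}^n\ell(y_i,z_i),\qquad H_0=\frac{|q|^2+|p|^2}{2},\qquad H=H_0+V,\qquad \rho=(2\pi)^{-d}e^{-H}.$$
With respect to $dq\,dp\,\nu^n(dy)$, the function $\rho$ is the joint density of a prior draw $q$, labels generated from it, and an independent momentum $p\sim\mathcal N(0,I)$. Given $y$, the law of $q$ is the posterior. We write $\int$ for integration against this base measure, and $\|X\|_s=(\mathbb E|X|^s)^{1/s}$.

**HMC with a general force.** Let $F(q)$ be any measurable vector field, which may depend on the data. Define
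$$\mathrm{Kick}_t(q,p)=(q,\;p-tF(q)),\qquad \mathrm{Rot}_t(q,p)=(q\cos t+p\sin t,\;p\cos t-q\sin t).$$
The *split leapfrog* step is
$$\Psi=\mathrm{Kick}_{\epsilon/2}\circ\mathrm{Rot}_\epsilon\circ\mathrm{Kick}_{\epsilon/2}.$$
The *ordinary leapfrog* step is the usual one with $q+F(q)$ in place of the gradient of the potential. We use the split step unless we say otherwise.

An iteration draws a fresh momentum, takes $L$ steps, and accepts with probability $\min(1,e^{H-H\circ\Psi^L})$. The travel time is $T=L\epsilon$. Both integrators are reversible, and both preserve volume because kicks do so by Fubini's theorem. Hence the true posterior is invariant for every $F$.

For $0<\delta\le1$, replace each ReLU by
$$\varphi_\delta(t)=\delta\log(1+e^{t/\delta}),$$
and leave $\tanh$ unchanged. A subscript $\delta$, as in $h_\delta$, $V_\delta$ and $\rho_\delta$, refers to this smoothed network. The *smoothed force* is $F=\nabla V_\delta$, which costs one backpropagation pass over the data.

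**Efficiency of HMC.** Let $R_L(y)$ be the rejection probability at stationarity for labels $y$. Let $R_L$ be its mean over labels drawn from the model. Then
$$R_L=\int(\rho-\rho\circ\Psi^L)_+=\frac12\int|\rho\circ\Psi^L-\rho|. \tag{1}$$
If $R_L$ is small, then $R_L(y)$ is small for most data sets. We seek the largest $\epsilon$ for which this happens at a given travel time.

## 3 Efficiency of Leapfrog HMC on ReLU Networks of Arbitrary Width

We begin with the main result.

**Theorem 3.1.** *Let $0<\epsilon\le\delta\le1/\lambda$ and $F=\nabla V_\delta$. For every $L\ge1$,*
$$R_L\le C\mathcal E,\qquad\text{where}\quad \mathcal E=\lambda\delta+\Big(\frac\epsilon\delta\Big)^2+L\exp\Big(-\Big(\frac\delta\epsilon\Big)^{c}\Big). \tag{2}$$
*Moreover, for every $t>0$, with probability at least $1-C\mathcal E-C/t$ the proposal satisfies*
$$|q_L-q_0\cos T-p_0\sin T|\le t\lambda T .$$

**Corollary 3.2.** *Let $0<\eta<1/3$, and take*
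$$\delta=c\eta/\lambda,\qquad L=\big\lceil C\eta^{-3/2}\lambda\log^C(\lambda/\eta)\big\rceil,\qquad \epsilon=\pi/(2L).$$
*With probability at least $1-\eta$, the proposal is accepted and $|q_L-p_0|\le C\lambda/\eta$.*

Both are proved in Appendix A.3. The last estimate shows that the accepted moves are long. When $d\gg\lambda^2$, an iteration moves a distance of about $\sqrt{2d}$, the distance between independent prior draws, at a cost that does not depend on $d$.

**Analysis of global errors.** To see why $1/\lambda$ is the right scale, consider regression and a standard Gaussian direction $u$:
$$\nabla^2V_\delta[u,u]=\sum_i|\nabla z_{i,\delta}[u]|^2+\sum_i(z_{i,\delta}-y_i)\cdot\nabla^2z_{i,\delta}[u,u].$$
Under $\rho_\delta$, the parameter has the prior law and the residuals are independent noise. The first sum is of order $\lambda^2$ for any activation. The second contains the rounded kinks, and cancellation among the residuals makes it $\mathcal O(\lambda/\delta)$. The two bounds agree at $\delta=1/\lambda$.

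The next lemma extends this to all orders. Let $u_1,u_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors, independent of $(q,y)$. Call directions $v_1,\dots,v_j$ *admissible* if each belongs to $\{q,u_1,u_2,\dots\}$, with repetitions allowed. We say that a potential $W$, smooth in $q$, has *frequency* $\Lambda\ge1$ with constant $C_0\ge1$ if
$$\big\|\nabla^jW(q)[v_1,\dots,v_j]\big\|_s\le(C_0js)^{C_0j}\Lambda^j \tag{3}$$
for all $j\ge1$, all $s\ge2$ and all admissible directions.

**Lemma 3.3.** *Let $\delta\le1/\lambda$. Under $\rho_\delta$, the potential $V_\delta$ has frequency $1/\delta$ with constant $C$, and $\|\nabla V_\delta[v]\|_2\le C\lambda$ for admissible $v$. Also, $\int|\rho-\rho_\delta|\le C\lambda\delta$.*

The proof is in Appendix A.1. Condition (3) concerns only one point drawn at stationarity. Even so, it yields a density that the integrator preserves almost exactly.

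**Theorem 3.4.** *Let $\mu\propto e^{-H_0-W(q,y)}$ be a probability density with respect to $dq\,dp$ times any $\sigma$-finite measure in $y$. Suppose that (3) holds under $\mu$, and let $F=\nabla W$. If $\epsilon\Lambda\le c$, there is a function $Q$, polynomial in $p$, such that $\psi=\mu(1+Q)$ satisfies*
$$\|Q\|_2+\|\nabla_pQ\|_2\le C(\epsilon\Lambda)^2,\qquad \int|\psi\circ\Psi-\psi|\le\exp\big(-(\epsilon\Lambda)^{-c}\big).$$
*Here $C$ and $c$ depend only on $C_0$.*

The proof is in Appendix A.2. We allow $\psi$ to take negative values, since the exponential of a truncated modified Hamiltonian need not be integrable. Kicks and rotations are isometries of $L^1$, so every Taylor remainder is bounded by a stationary expectation.

**Optimality of the step size.** The next result applies to every force and to both integrators. It is stated for two consecutive trajectory lengths because a single length can be accepted by resonance.

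**Proposition 3.5.** *In each of the following cases, for every force and every $L\ge1$, the rejection probability is at least $0.45$ for $L$ steps or for $L+1$ steps.*

*(a) The labels come from a regression model with $\kappa=1$, the output has an additive bias that is used nowhere else, and $40/\lambda\le\epsilon\le1$.*

*(b) The model is regression with $\sigma=1$ and $f=a\,\mathrm{ReLU}(wx+b)+b'$. The data are $n/4$ copies each of $(-1,1)$, $(0,-2)$, $(1,102)$ and $(2,199)$, with $n$ large, and $20(\log n)^{3/2}/n\le\epsilon\le1$.*

The proof is in Appendix A.4. Part (a) applies equally to $\tanh$ networks. Together with Theorem 3.1, it shows that ReLU and $\tanh$ networks have the same optimal step size up to logarithms. In part (b), misspecification pins the posterior to a kink. The rate in Theorem 3.1 therefore cannot hold for all data, but independence of the width does.

**Theorem 3.6.** *For $0<\eta<1/3$, there are $\delta>0$ and $L\le(\lambda/\eta)^C$ with the following property. With $F=\nabla V_\delta$ and $\epsilon=\pi/(2L)$, we have $R_L(y)\le\eta$ for all classification labels, and for all regression labels with $|\sigma y_i|\le B$.*

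The proof is in Appendix A.5.

**Tuning HMC with the unsmoothed gradient.** Smoothing can also serve purely as a device in the analysis. For this we assume:

- **(D)** Under the prior, at each $x_i$, the argument of every ReLU has a density bounded by $B$.

This holds if each such argument is a weighted sum containing a bias with coefficient at least $1/B$.

**Theorem 3.7.** *Assume (D), and let $F=\nabla V$ be computed by backpropagation. For every $\delta$ with $\epsilon\le\delta\le\lambda^{-2}$, and with $\mathcal E$ as in (2),*
$$R_L\le C\mathcal E+CT\lambda\sqrt\delta\,\log^C(e/\delta).$$

The proof is in Appendix A.6. For a fixed travel time and target acceptance rate, a step size of order $\lambda^{-2}/\log^C(e\lambda)$ thus suffices at every width.

Finally, we consider the ordinary leapfrog integrator, which also makes an error on the prior. Case (b) below is the algorithm studied by Dinh et al. (2024). Let $\Phi$ be the standard normal distribution function.

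**Proposition 3.8.** *Consider networks with $M,B,\kappa$ fixed and $d\to\infty$. Use ordinary leapfrog with $\epsilon=l\,d^{-1/4}$ and $L\epsilon\to T$. Suppose that, for a fixed $\gamma\in(0,1/8)$, either*

*(a) $\lambda\le d^{1/4-2\gamma}$ and $F=\nabla V_\delta$ with $\delta=d^{-1/4+\gamma}$; or*

*(b) $\lambda\le d^{1/8-\gamma}$, condition (D) holds, and $F=\nabla V$.*

*Then*
$$1-R_L\longrightarrow 2\Phi\big(-l^2|\sin T|/8\big).$$

The proof is in Appendix A.7. The limit has the form found by Beskos et al. (2013) for smooth products. When $\sin T\ne0$, maximizing $l$ times this limit therefore gives their acceptance rate of $0.651$. In this regime, the guideline derived from kinked products does not carry over to networks.

## 4 Conclusions and Future Works

On a well-specified ReLU network of any width, exact HMC can run at the same step size as on an analytic network, up to logarithmic factors. Misspecification can change the dependence on the sample size, but the cost remains bounded independently of the width.

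Several questions remain. For the unsmoothed gradient, our bounds leave the optimal step size between about $\lambda^{-2}$ and $\lambda^{-1}$. Our constants, including the power of the logarithm, depend on the depth and have not been optimized or studied numerically. The lower bounds assume the identity mass matrix and do not exclude gains from preconditioning. Attention and normalization layers are not covered. Finally, the number of trajectories needed to explore the posterior depends on its global geometry, which requires different methods.

## A Appendix

### A.1 Proof of Lemma 3.3

**The network.** Let $q$ have the prior law and let $0<\delta\le1$. We claim that, for every node and input, all $s\ge2$ and $j\ge1$, and all admissible $v=(v_1,\dots,v_j)$,
$$\|h_\delta\|_s\le(Cs)^C,\qquad \|h-h_\delta\|_s\le(Cs)^C\delta,\qquad \|\nabla^jh_\delta[v]\|_s\le(Cjs)^{Cj}\delta^{1-j}. \tag{4}$$
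We use induction on the depth, enlarging $C$ at each of the $M$ levels. Inputs and fixed sums are immediate.

For weighted sums, let $\xi_i$ be independent standard normals, independent of a family $(X_i)$. Conditioning on $(X_i)$ and applying Minkowski's inequality in $L^{s/2}$ gives
$$\Big\|\sum_i\alpha_i\xi_iX_i\Big\|_s\le\sqrt s\,\Big\|\sum_i\alpha_i^2X_i^2\Big\|_{s/2}^{1/2}\le B\sqrt s\,\max_i\|X_i\|_s. \tag{5}$$
This proves the first two bounds at a weighted sum. For the third, write $v_{-k}$ for $v$ with $v_k$ removed. Then
$$\nabla^jh_\delta[v]=\sum_i\alpha_iq_{\iota(i)}\nabla^jh_{i,\delta}[v]+\sum_{k=1}^j\sum_i\alpha_i(v_k)_{\iota(i)}\nabla^{j-1}h_{i,\delta}[v_{-k}].$$
The nodes $h_{i,\delta}$ and their directional derivatives involve only coordinates of $q,u_1,u_2,\dots$ outside the range of $\iota$. Thus (5) applies to each of the $j+1$ sums over $i$, including those with $v_k=q$.

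At an activation, the first two bounds hold because $\varphi_\delta$ is $1$-Lipschitz and $|\varphi_\delta-\varphi|\le\delta$. The logistic function and $\tanh$ are bounded and analytic on a strip, so
$$|\varphi_\delta^{(r)}|\le(Cr)^r\delta^{1-r}\qquad(r\ge1).$$
Faà di Bruno's formula writes $\nabla^jh_\delta[v]$ as a sum over at most $j^j$ partitions of the directions. By Hölder's inequality with exponent $js$, a partition with block sizes $j_1,\dots,j_r$ contributes at most
$$(Cj)^j\delta^{1-r}\prod_{k=1}^r(Cj^2s)^{Cj_k}\delta^{1-j_k}.$$
The total power of $\delta$ is $1-j$, which proves (4).

The same induction gives $\|h\|_s+\|\nabla h[v]\|_s\le(Cs)^C$ for the unsmoothed network, with first derivatives computed by the chain rule.

**The potential.** Write $g_i=\nabla_z\ell(y_i,z_{i,\delta})$. Faà di Bruno's formula gives
$$\nabla^jV_\delta[v]=\sum_ig_i\cdot\nabla^jz_{i,\delta}[v]+\sum_i\ \sum_{\{I_1,\dots,I_r\},\,r\ge2}\nabla_z^r\ell\,\big[\nabla^{|I_1|}z_{i,\delta}[v_{I_1}],\dots,\nabla^{|I_r|}z_{i,\delta}[v_{I_r}]\big], \tag{6}$$
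where the inner sum runs over partitions of $\{1,\dots,j\}$.

Under $\rho_\delta$, the law of $q$ is the prior, so (4) applies. By (L1), given $q$ and the directions, the $g_i$ are independent, centered and sub-Gaussian. As in (5), for functions $X_i$ of $q$ and the directions,
$$\Big\|\sum_ig_i\cdot X_i\Big\|_s\le C\sqrt{sn}\,\max_i\|X_i\|_s. \tag{7}$$
Up to a factor $(Cjs)^{Cj}$, the first sum in (6) therefore has norm at most $\lambda\delta^{1-j}\le\delta^{-j}$. By (L2) and Hölder's inequality, and up to a factor of the same form, each partition with $r\ge2$ blocks contributes at most
$$n\sigma^{-r}\delta^{r-j}\le(\lambda\delta)^r\delta^{-j}\le\delta^{-j}.$$
This proves (3). For $j=1$ only the first sum is present, and it gives the bound $C\lambda$.

**The densities.** By (L1) and (L2), the Kullback–Leibler divergence between the label laws at $z$ and $z'$ is at most $|z-z'|^2/2$. The laws $\rho$ and $\rho_\delta$ have the same $(q,p)$-marginal. Pinsker's inequality and (4) give
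$$\int|\rho-\rho_\delta|\le\Big(\sum_i\mathbb E|z_i-z_{i,\delta}|^2\Big)^{1/2}\le C\lambda\delta.\qquad\square$$

### A.2 Proof of Theorem 3.4

Define
$$\{G,G'\}=\nabla_qG\cdot\nabla_pG'-\nabla_pG\cdot\nabla_qG',\qquad X_G=\{\,\cdot\,,G\}.$$
The rotation and the kick are generated by
$$\mathcal A=X_{H_0}=p\cdot\nabla_q-q\cdot\nabla_p,\qquad \mathcal B=X_W=-\nabla W\cdot\nabla_p .$$
By the Jacobi identity, each $X_G$ is a derivation of the bracket, and
$$[X_G,X_{G'}]=X_{X_GG'}. \tag{8}$$
A *word* is a composition of the letters $\mathcal A$ and $\mathcal B$.

**Step 1: moments of words.** We show that, for every word $w$ of length $k\ge1$ and every $s\ge2$,
$$\|wW\|_s\le(Cks)^{Ck}\Lambda^k. \tag{9}$$

Let $q_t=q\cos t+p\sin t$ and $W_m=\mathcal A^mW=\partial_t^mW(q_t)|_{t=0}$. Consider the tensor $\Theta=\nabla_q^a\nabla_p^bW_m$. It vanishes if $b>m$, because $W_m$ is a polynomial of degree at most $m$ in $p$. Suppose that $b\le m$ and $k'=a+m\ge1$. For fresh independent standard Gaussian vectors $u=(u_1,\dots,u_{a+b})$,
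$$\Theta[u]=\partial_t^m\Big(\cos^at\,\sin^bt\;\nabla^{a+b}W(q_t)[u]\Big)\Big|_{t=0}.$$

Each $t$-derivative acts on a trigonometric factor, on the base point $q_t$, or on an argument created earlier. Acting on the base point creates an argument $\dot q_t$, and $\ddot q_t=-q_t$. This produces at most $(2k')^{k'}$ terms.

A term survives at $t=0$ only if each of the $b$ sines has been differentiated. At most $m-b$ derivatives then reach the base point. Each surviving term thus equals $\pm\nabla^jW(q)[v]$, with $1\le j\le k'$ and directions among $q,p,u_1,\dots,u_{a+b}$. These directions are admissible, since $p$ is an independent standard Gaussian under $\mu$.

The Hilbert–Schmidt norm satisfies $|\Theta|^2=\mathbb E_u\,\Theta[u]^2$. By Jensen's inequality and (3),
$$\|\Theta\|_s\le\|\Theta[u]\|_s\le(Ck's)^{Ck'}\Lambda^{k'}. \tag{10}$$

Now $\mathcal B$ adds a bracket with $W_0$, and $\mathcal A$ is a derivation of the bracket. Hence $wW$ is a sum of at most $k!$ nested brackets
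$$\{\cdots\{W_{m_1},W_{m_2}\},\dots,W_{m_r}\},\qquad \sum_im_i+r-1=k.$$
Expand each by the Leibniz rule. Every bracket joins its new factor to one earlier factor by pairing a $q$-derivative with a $p$-derivative. We obtain at most $(2k)^k$ signed terms. Each is a contraction of tensors $\Theta_i=\nabla_q^{a_i}\nabla_p^{b_i}W_{m_i}$ along the edges of a tree, with $\sum_ia_i=r-1$.

The numbers $k_i=a_i+m_i$ therefore sum to $k$. In a nonzero term each is at least $1$. This is clear if $r=1$. If $r\ge2$, it follows from $a_i+b_i\ge1$ and $b_i\le m_i$.

By Cauchy–Schwarz, contracting an index between two different tensors gives a tensor whose Hilbert–Schmidt norm is at most the product of theirs. A tree can be contracted using only such operations. Each term is therefore bounded by $\prod_i|\Theta_i|$, with no factor depending on $d$. Hölder's inequality with exponent $ks$, together with (10), proves (9).

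Call $(w_1W)\cdots(w_rW)$ a *monomial of weight $k$* if the words are nonempty and have total length $k$. The empty product has weight $0$. By (9) and Hölder's inequality, a monomial of weight $k\ge1$ has $L^2$ norm at most $(Ck)^{Ck}\Lambda^k$. It is also a polynomial of degree at most $k$ in $p$.

**Step 2: a formal invariant density.** We use two algebraic theorems (Reutenauer, 1993). By the Baker–Campbell–Hausdorff theorem, the logarithm of a product of exponentials is a series of homogeneous Lie polynomials in the exponents. By the Dynkin–Specht–Wever theorem, replacing each word of a homogeneous Lie polynomial of degree $m$ by its right-nested commutator multiplies the polynomial by $m$. As formal series in $\epsilon$, therefore,
$$e^{\epsilon\mathcal B/2}e^{\epsilon\mathcal A}e^{\epsilon\mathcal B/2}=:\sum_{j\ge0}\epsilon^jS_j=e^{\epsilon Z},\qquad Z=\mathcal A+\mathcal B+\sum_{k\ge2}\epsilon^kZ_k,$$
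where $Z_k$ is a combination of right-nested commutators of $k+1$ letters. The term $k=1$ vanishes by symmetry. The absolute values of the coefficients of $Z_k$ sum to at most the coefficient of $t^{k+1}$ in $-\log(2-e^{2t})$, and hence to at most $C^k$.

Note that $\mathcal AH_0=0$ and $\mathcal BH_0=-\mathcal AW$. By (8), $Z_k=X_{H_k}$, where $H_k$ is a combination of terms $wW$ with $w$ of length $k$, with the same coefficient bound. Thus $Z=X_{\tilde H}$ for
$$\tilde H=H_0+W+\sum_{k\ge2}\epsilon^kH_k .$$
The derivation $Z$ annihilates $\tilde H$, so it annihilates the formal series
$$\mu\exp\Big(-\sum_{k\ge2}\epsilon^kH_k\Big)=:\mu\sum_{k\ge0}\epsilon^kQ_k .$$
Hence $e^{\epsilon Z}$ fixes this series. Comparing coefficients gives the exact identities
$$\sum_{j+k=m}S_j(\mu Q_k)=\mu Q_m\qquad(m\ge0). \tag{11}$$

Here $Q_0=1$ and $Q_1=0$. Each $Q_k$ is a combination of monomials of weight $k$, with absolute coefficients summing to at most $C^k$. For a polynomial $G$ of degree at most $k$ in a standard Gaussian vector, the Hermite expansion gives $\mathbb E|\nabla G|^2\le k\,\mathbb EG^2$. Consequently, for a constant $C_1$,
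$$\|Q_k\|_2+\|\nabla_pQ_k\|_2\le(C_1k)^{C_1k}\Lambda^k\qquad(k\ge1). \tag{12}$$

**Step 3: truncation in $L^1$.** Let $\phi_t$ be a smooth volume-preserving flow with generator $\mathcal X$. Taylor's formula with integral remainder gives
$$\int\Big|G\circ\phi_t-\sum_{j<m}\frac{t^j}{j!}\mathcal X^jG\Big|\le\frac{t^m}{m!}\int|\mathcal X^mG|.$$
Apply this to the three factors of $\Psi$ in turn, expanding each retained term up to total order $m$. Later compositions preserve the integrals of earlier remainders. We obtain
$$\int\Big|G\circ\Psi-\sum_{j<m}\epsilon^jS_jG\Big|\le\frac{(2\epsilon)^m}{m!}\max_{|w|=m}\int|wG|. \tag{13}$$

We have $\mathcal A\mu=-\mu\,\mathcal AW$ and $\mathcal B\mu=\mu\,\mathcal AW$. So a letter maps $\mu$ times a monomial of weight $m$ to a signed sum of at most $m+1$ such terms of weight $m+1$. For $k<N$ and $|w|=N-k$, Step 1 then gives
$$\int|w(\mu Q_k)|\le(CN)^{CN}\Lambda^N.$$

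Put $Q=\sum_{2\le k<N}\epsilon^kQ_k$. For each $k<N$, apply (13) to $G=\mu Q_k$ with $m=N-k$, multiply by $\epsilon^k$, and sum. By (11), the retained terms add up to $\psi$. After enlarging $C_1$,
$$\int|\psi\circ\Psi-\psi|\le\big((C_1N)^{C_1}\epsilon\Lambda\big)^N.$$

Let $N$ be the largest integer with $(C_1N)^{C_1}\epsilon\Lambda\le1/e$. If $\epsilon\Lambda\le c$, then $N\ge(\epsilon\Lambda)^{-c}$, which proves the second assertion. By (12),
$$\|Q\|_2+\|\nabla_pQ\|_2\le(\epsilon\Lambda)^2\sum_{k\ge2}(C_1k)^{2C_1}e^{-(k-2)}\le C(\epsilon\Lambda)^2.\qquad\square$$

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

We first allow errors in both the density and the force.

**Lemma A.1.** *Let $\mu$, $W$ and $\Lambda$ be as in Theorem 3.4. Let $\rho'$ be any probability density on the same space, and let $\Psi$ use any force $F$. With norms taken under $\mu$, put*
$$\mathcal E'=\int|\rho'-\mu|+(\epsilon\Lambda)^2+L\exp\big(-(\epsilon\Lambda)^{-c}\big)+L\epsilon\|F-\nabla W\|_2 .$$
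*Then $\int|\rho'\circ\Psi^L-\rho'|\le C\mathcal E'$. Moreover, for measurable $G\ge0$ and $t>0$,*
$$\mathbb P_{\rho'}\Big(\frac1{L+1}\sum_{k=0}^LG\circ\Psi^k>t\Big)\le C\mathcal E'+\frac{C\|G\|_2}{t}. \tag{14}$$

*Proof.* We may assume $\epsilon\Lambda\le c$, since otherwise both claims are trivial. Take $\psi$ from Theorem 3.4, and let $\Psi_W$ be the step with force $\nabla W$.

Let $J$ be the half kick with force $\tilde F=F-\nabla W$. Kicks commute, so $\Psi=J\circ\Psi_W\circ J$. Since $\nabla_p\psi=\mu\,(\nabla_pQ-(1+Q)p)$ and $\|\tilde F\cdot p\|_2=\|\tilde F\|_2$,
$$\int|\psi\circ J-\psi|\le\frac\epsilon2\int|\tilde F\cdot\nabla_p\psi|\le C\epsilon\|\tilde F\|_2 .$$
All the maps preserve volume, so the triangle inequality gives
$$\int|\rho'-\psi|+L\int|\psi\circ\Psi-\psi|\le C\mathcal E'. \tag{15}$$
The first claim follows by telescoping.

For the second, let
$$m=\min\big(\rho',\,|\psi|,\,|\psi|\circ\Psi,\,\dots,\,|\psi|\circ\Psi^L\big).$$
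By (15), $\int(\rho'-m)\le C\mathcal E'$. For each $k\le L$,
$$\int m\,(G\circ\Psi^k)\le\int|\psi|\,G\le C\|G\|_2 .$$
Markov's inequality for the measure with density $m$ gives (14). $\square$

To prove Theorem 3.1, take $\rho'=\rho$, $\mu=\rho_\delta$, $W=V_\delta$ and $\Lambda=1/\delta$. Lemma 3.3 gives $\mathcal E'\le C\mathcal E$, and (1) gives (2). Rotations are linear isometries, so
$$|(q_L,p_L)-\mathrm{Rot}_T(q_0,p_0)|\le\epsilon\sum_{k=0}^L|F(q_k)|.$$
The second assertion follows from (14) with $G=|F|$, because $\|F\|_2=\|\nabla V_\delta[u_1]\|_2\le C\lambda$.

In Corollary 3.2, first choose $c$ so that $\lambda\delta$ is a sufficiently small multiple of $\eta$. The ratio $\delta/\epsilon$ is at least $(2cC/\pi)\,\eta^{-1/2}\log^C(\lambda/\eta)$. For large $C$, the other two terms of $\mathcal E$ are therefore also small multiples of $\eta$. Take $t$ to be a large multiple of $1/\eta$, and apply a union bound. $\square$

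### A.4 Proof of Proposition 3.5

By (1) and volume preservation,
$$R_1=\tfrac12\int|\rho\circ\Psi^{L+1}-\rho\circ\Psi^L|\le R_L+R_{L+1}.$$
The same holds for fixed labels. It suffices to show that one step is rejected with probability at least $0.9$. This probability is the total variation distance between the laws of the state before and after the step.

Given $(q_0,y)$, the coordinates of $q_1$ are independent Gaussians with standard deviation at least $\sin\epsilon\ge0.84\,\epsilon$, whatever the force. So, given the other coordinates, any one coordinate lies in a specified interval of half-length $t$ with probability at most $t/\epsilon$.

**(a)** Under $\rho$, the statistic $S=n^{-1/2}\sum_i(y_i-z_i)$ is standard normal, so $\mathbb P(|S|\le2)>0.95$. Given everything else, this event confines the output bias to an interval of half-length $2/\lambda$. After one step its probability is at most $2/(\lambda\epsilon)\le0.05$.

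**(b)** Identify $f$ and $y$ with their values at $x=-1,0,1,2$. Then $y=f^*+r$, where
$$f^*=(0,0,100,200),\qquad r=(1,-2,2,-1),\qquad |r|^2=10,\qquad r\cdot f^*=0.$$
Suppose $|y-f|^2\le11$. Then $|f-f^*|<7$, so
$$f(-1)-2f(0)+f(1)>0,\qquad f(2)-f(1)\ge90.$$
The first inequality forces $a>0$ and places the kink in $(-1,1)$. The second then forces $w>0$ and $aw\ge90$. Direct evaluation gives $r\cdot f=a(b-2b_+)=-a|b|$, and hence
$$|y-f|^2=10+|f-f^*|^2+2a|b|. \tag{16}$$
In particular, the shifted potential $\tilde V=\frac n8(|y-f|^2-10)$ is nonnegative everywhere.

On the ball of radius $1/n$ around $(a,w,b,b')=(10,10,0,0)$, we have $\tilde V\le C$. The posterior density relative to the prior is thus at most $Cn^4e^{-\tilde V}$. With posterior probability at least $1-C/n$, it follows that
$$\tilde V\le5\log n\qquad\text{and}\qquad w^2\le10\log n.$$
For large $n$, (16) applies on this event and gives
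$$|b|\le\frac{20\log n}{na}\le\frac{20\log n\,\sqrt{10\log n}}{90\,n}\le\frac{(\log n)^{3/2}}n .$$
After one step, this bound on $|b|$ holds with probability at most $1/20$. $\square$

### A.5 Proof of Theorem 3.6

Fix the labels, and let $\pi$ and $\pi_\delta$ be the two posteriors. By (4), the prior means of $V$ and $V_\delta$ are at most $K=C\lambda^2$. Both potentials are nonnegative. By Jensen's inequality, both posteriors therefore have density at most $e^K$ relative to the prior. For any function $X$ of $q$ and independent Gaussian directions,
$$\|X\|_{s,\,\mathrm{posterior}}\le\|X\|_{sK,\,\mathrm{posterior}}\le e\,\|X\|_{sK,\,\mathrm{prior}}. \tag{17}$$

Under the prior, $\|g_i\|_s\le(Cs)^C/\sigma$. Using the triangle inequality in (6) in place of (7), and then (L2) and (4), we get the prior bounds
$$\|\nabla^jV_\delta[v]\|_s\le(Cjs)^{Cj}(\lambda^2/\delta)^j,\qquad \|V-V_\delta\|_s\le(Cs)^C\lambda^2\delta .$$
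By (17), there is a constant $C_2$ such that $V_\delta$ has frequency $\Lambda=\lambda^{C_2}/\delta$ under $\pi_\delta$, with constant $C$, and
$$\mathrm{KL}(\pi\|\pi_\delta)+\mathrm{KL}(\pi_\delta\|\pi)=\mathbb E_\pi(V_\delta-V)+\mathbb E_{\pi_\delta}(V-V_\delta)\le C\lambda^{C_2}\delta .$$

Apply Pinsker's inequality and Lemma A.1, with a point mass as the measure in $y$. This gives
$$R_L(y)\le C\Big(\sqrt{\lambda^{C_2}\delta}+(\epsilon\Lambda)^2+L\exp\big(-(\epsilon\Lambda)^{-c}\big)\Big).$$
Take $\delta=c\eta^2\lambda^{-C_2}$ with $c$ small, and $L=\lceil(\Lambda/\eta)^C\rceil$ with $C$ large. $\square$

### A.6 Proof of Theorem 3.7

Let $\tau=\log(e/\delta)$. We claim that, under the prior, every node and every admissible direction $v$ satisfy
$$\|\nabla h[v]-\nabla h_\delta[v]\|_2\le C\tau^C\sqrt\delta. \tag{18}$$
By (D), the convention for the derivative of ReLU at zero matters only on a null set.

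We use induction on the depth. Weighted sums follow from (4) and (5), and fixed sums are immediate. At an activation $h=\varphi(h_1)$, the difference in (18) is
$$\varphi'(h_1)\big(\nabla h_1[v]-\nabla h_{1,\delta}[v]\big)+\big(\varphi'(h_1)-\varphi_\delta'(h_{1,\delta})\big)\nabla h_{1,\delta}[v].$$
The first term is controlled by induction. For $\tanh$, the second has norm at most $C\delta$, by (4) and Hölder's inequality.

For ReLU, apply Markov's inequality to (4) with $s=2\tau$. There is $K=(C\tau)^C\ge\tau$ such that
$$|h_1-h_{1,\delta}|\le K\delta\qquad\text{and}\qquad|\nabla h_{1,\delta}[v]|\le K$$
outside an event of probability at most $2\delta^2$. If also $|h_1|>2K\delta$, then $h_{1,\delta}$ has the sign of $h_1$ and magnitude at least $\tau\delta$. In that case the two activation derivatives differ by at most $e^{-\tau}\le\delta$.

By (D), $\mathbb P(|h_1|\le2K\delta)\le4BK\delta$. Using Cauchy–Schwarz on the exceptional event, the second term has mean square at most
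$$K^2\delta^2+4BK^3\delta+\sqrt2\,\delta\,\|\nabla h_{1,\delta}[v]\|_4^2 .$$
This proves (18).

Next,
$$(\nabla V-\nabla V_\delta)[v]=\sum_ig_i\cdot(\nabla z_i-\nabla z_{i,\delta})[v]+\sum_i\big(\nabla_z\ell(y_i,z_i)-g_i\big)\cdot\nabla z_i[v].$$
Under $\rho_\delta$, bound the first sum by (7) and (18), and the second by (L2) and the moment bounds of Appendix A.1. Since $\delta\le\lambda^{-2}$,
$$\|(\nabla V-\nabla V_\delta)[v]\|_2\le C\tau^C\lambda\sqrt\delta+C\lambda^2\delta\le C\tau^C\lambda\sqrt\delta. \tag{19}$$
For $v=u_1$, the left side equals $\|\nabla V-\nabla V_\delta\|_2$. Lemmas 3.3 and A.1 finish the proof. $\square$

### A.7 Proof of Proposition 3.8

**Reduction to the split integrator.** In both cases set $\delta=d^{-1/4+\gamma}$. Let
$$\theta=2\arcsin(\epsilon/2),\qquad \omega=\sqrt{1-\epsilon^2/4},$$
and write the physical momentum as $\omega p$. In the variables $(q,p)$, an ordinary leapfrog step for the prior alone is exactly $\mathrm{Rot}_\theta$. The full step is thus the split step $\Psi$ with step size $\theta$ and force $\beta F$, where $\beta=\epsilon/(\omega\theta)=1+\mathcal O(\epsilon^2)$.

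In these variables the target density is $\rho\,\Gamma$, with $\Gamma=\omega^d\exp(\epsilon^2|p|^2/8)$. Therefore
$$1-R_L=\mathbb E_\rho\min\Big(\Gamma,\ (\Gamma\circ\Psi^L)\,\frac{\rho\circ\Psi^L}{\rho}\Big). \tag{20}$$

Apply Lemma A.1 with $\rho'=\rho$ and $\mu=\rho_\delta$. We have $\lambda\delta\to0$, $\theta/\delta=\mathcal O(d^{-\gamma})$ and $L=\mathcal O(d^{1/4})$. Also $\|\beta F-\nabla V_\delta\|_2\to0$, by Lemma 3.3 and, in case (b), by (19). Hence $\mathcal E'\to0$, and the ratio in (20) tends to $1$ in probability.

**The final momentum.** Put $G=|F|+|q\cdot F|+|p\cdot F|$. The same estimates give $\|G\|_2\le C\lambda$. By (14),
$$Y:=\theta\sum_{k=0}^LG\circ\Psi^k=\mathcal O_P(\lambda).$$

Consider the $2\times2$ Gram matrix of $(q,p)$. A rotation conjugates it by an orthogonal matrix. A half kick into or out of the state $(q_k,p_k)$ changes it by at most $C(\theta G+\theta^2G^2)$, evaluated at that state. It follows that
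$$\Big|\,|p_L|^2-|p_0\cos L\theta-q_0\sin L\theta|^2\,\Big|\le C(Y+Y^2)=\mathcal O_P(\lambda^2)=o_P(\sqrt d).$$

**The limit.** Under $\rho$, the pair $(q_0,p_0)$ is standard Gaussian, and
$$\log\Gamma=\frac{l^2}{8}\cdot\frac{|p|^2-d}{\sqrt d}-\frac{l^4}{64}+o(1).$$
By the central limit theorem, $(\log\Gamma,\ \log\Gamma\circ\Psi^L)$ converges in law to a Gaussian pair $(X,X')$. Both coordinates have mean $-l^4/64$ and variance $l^4/32$, and their correlation is $\cos^2T$.

Since $\mathbb E_\rho\Gamma=1=\mathbb Ee^X$, the variables $\Gamma$ are uniformly integrable. They dominate the integrand of (20), so
$$1-R_L\to\mathbb E\min(e^X,e^{X'}).$$

Let $\Sigma=\operatorname{Var}(X-X')=l^4\sin^2T/16$. If $\Sigma=0$, the limit is $1$, as claimed. Otherwise, tilting by $e^X$ shifts the mean of $X-X'$ to $\Sigma/2$. By symmetry,
$$\mathbb E\min(e^X,e^{X'})=2\,\mathbb E\big[e^X\mathbf 1_{X<X'}\big]=2\Phi\big(-\sqrt\Sigma/2\big)=2\Phi\big(-l^2|\sin T|/8\big).\qquad\square$$
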